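\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{\overline{x}}
\newcommand{\ov}{\overline{v}}
\newcommand{\oz}{\overline{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}

\title{Flow Quasiconvexity: Optimal Linear Convergence of First-Order Methods Beyond Star-Shaped Sublevel Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A star quasiconvex function decreases along the straight rays that lead to a minimizer. We replace these rays by the trajectories of a vector field that is unknown to the algorithm. Polynomial fields of degree $d$ define a hierarchy of classes. Its lowest level contains the Lipschitz strongly star quasiconvex functions, and its union contains, up to an arbitrarily small truncation, every Lipschitz function whose stationary points are minimizers. We determine the complexity of each level: in dimension $n$, for fixed $d$ and small $\eps$, finding an $\eps$-minimizer takes $\Theta(n^{d+1}\log(1/\eps))$ subgradient queries. A deterministic method attains this bound, and no randomized method with a local oracle improves it. The running time is polynomial when the field is affine or monotone, and for every polynomial field when the function is weakly convex and decays exponentially at a fixed rate. Finally, we bound the complexity for an arbitrary family of fields by its metric entropy. This gives linear convergence for functions that are convex or strongly star quasiconvex in unknown coordinates from a finitely parametrized family.

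\medskip

\noindent{\small \emph{Keywords}: Nonconvex optimization; Star quasiconvexity; Linear convergence; Cutting-plane methods; Oracle complexity}

\medskip
\noindent {\bf AMS subject classifications:} 90C26; 90C60; 68Q25
\end{abstract}

\section{Introduction}

Let $X:=[-1,1]^n$ and let $h:\R^n\to\R\cup\{+\infty\}$ be proper and lower semicontinuous with ${\rm dom}\,h\subseteq X$. Further constraints, convex or not, are encoded in ${\rm dom}\,h$. We consider the problem
\begin{equation}\label{P}
 h^*:=\min_{x\in X}\,h(x). \tag{P}
\end{equation}
We ask how much the sublevel sets of $h$ may bend before first-order methods lose linear convergence for \eqref{P}, and what the bending costs. The following classes have been studied from this point of view.

Convex Lipschitz functions are minimized to accuracy $\eps$ with $O(n\log(1/\eps))$ subgradients by the center of gravity method \cite{Le,Ne}. This is optimal, also among randomized methods \cite{BGP,NY}. The linear rate depends only on the dimension.

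Star-convex and quasar-convex functions \cite{HSS,NP} satisfy a convexity inequality only on segments that end at a minimizer. Methods that are polynomial in $n$ and $\log(1/\eps)$ were given in \cite{LV} for the first class and in \cite{AFSZ,EVI} for the second.

Star quasiconvex functions were studied by Khanh and Lara \cite{KL} as a common extension of quasiconvex and quasar-convex functions. Their sublevel sets are star-shaped at a minimizer. Under the strong form of this property, the proximal point algorithm (PPA henceforth) converges linearly \cite{KL}, and the subgradient method with constant steps converges linearly to a neighborhood of the solution \cite{KL2}.

Hidden convex functions become convex after an unknown change of variables. Their sublevel sets need not be star-shaped. The dimension-free bound of \cite{FHH} for the nonsmooth case is polynomial in $1/\eps$.

In each of these classes, $h$ decreases along a system of curves that the algorithm does not know. The curves are straight in the first three. Khanh and Lara asked which class of generalized convex functions guarantees linear convergence, and proposed straight rays as the answer. This leads to the following question:

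\medskip

{\it
\centerline{Does linear convergence survive when the rays are replaced by unknown curves,}
\centerline{and what is then the best possible rate?}
}

\medskip

{\bf Our Contribution:}
We call $h$ {\it flow quasiconvex} along a vector field $v$ if it decreases along the solutions of $\dot x=-v(x)$. Star quasiconvexity is the case $v(x)=x-\ox$. First, polynomial fields of degree $d$ define classes $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$, which exhaust, up to truncation, the Lipschitz functions without spurious stationary points (Proposition \ref{complete}). Second, and this is the main result, the number $T(\eps)$ of queries needed on $\mathcal F_d$ satisfies, for $n\ge2$, $d\ge1$ and small $\eps$,
\begin{equation}\label{main}
 \frac{c}{d}\;n\binom{n+d}{d}\ln\frac1\eps\ \le\ T(\eps)\ \le\ 5\,n\binom{n+d}{d}\ln\frac1\eps ,
\end{equation}
where $c>0$ is an absolute constant (Corollary \ref{rate} and Theorem \ref{lower}). So every level admits linear convergence, and each degree of bending costs a factor of order $n$. Third, we give polynomial-time methods in three cases (Theorem \ref{time}). Fourth, for an arbitrary family of fields, $n+1$ times its metric entropy bounds the number of queries (Theorem \ref{entropy}). This applies to hidden convex functions (Corollary \ref{hidden}).

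The upper bound in \eqref{main} applies a known principle from game theory: query a fixed point of a candidate map, and then cut in the space of maps \cite{DFFPS,GGM,PR}. Families of vector fields appear in that context in \cite{Ah}. The closest work is that of Zhang et al.\ \cite{EVI} on expected variational inequalities. Their Theorem 4.1 already implies that the case $d=1$ is solvable in polynomial time, and they show that their problem is PPAD-hard for quadratic maps. To our knowledge, the lower bound in \eqref{main}, the polynomial-time results for $d\ge2$ and the entropy bound are new.

\medskip

Section \ref{sec:02} collects the results that we quote. Section \ref{sec:03} introduces the hierarchy. Section \ref{sec:04} contains the algorithms and Section \ref{sec:05} the lower bound. Open questions are listed in Section \ref{sec:06}.

\section{Preliminaries}\label{sec:02}

We write $\|\cdot\|$ for the Euclidean norm, $B(c,r)$ for a closed ball and $N_X(x)$ for the normal cone of $X$ at $x$. We abbreviate lower semicontinuous to lsc. An $\eps$-minimizer is a point with $h(x)\le h^*+\eps$. For $\beta>0$, ${\rm Prox}_{\beta h}(x)$ is the nonempty set of minimizers of $h+\frac1{2\beta}\|\cdot-x\|^2$.

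We say that $h$ is $G$-Lipschitz if it is finite and $G$-Lipschitz on $X$. Then $\partial h(x)$ is the convex hull of all limits of gradients $\nabla h(x_k)$ with $x_k\in{\rm int}\,X$ and $x_k\to x$. At interior points this is the Clarke subdifferential, and it is unchanged if the $x_k$ must avoid a given null set \cite[Theorem 2.5.1]{Cl}. A point is stationary if $0\in\partial h(x)+N_X(x)$. The function is $L$-weakly convex if
\[
 h(y)\ge h(x)+\langle g,y-x\rangle-\frac L2\|y-x\|^2,\quad\forall~x,y\in X,~\forall~g\in\partial h(x).
\]
A subgradient query at $x\in X$ returns $h(x)$ and some $g\in\partial h(x)$. An oracle is {\it local} if its answer at $x$ depends only on the germ of $h$ at $x$, that is, on the restriction of $h$ to an arbitrarily small neighborhood. Running times count arithmetic operations on real numbers.

A {\it field} is a Lipschitz map $v:X\to\R^n$. It is monotone if $\langle v(x)-v(y),x-y\rangle\ge0$ on $X$. It is {\it outward} if
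\[
 x_iv_i(x)\ge0\quad\text{whenever }x\in X\text{ and }|x_i|=1.
\]
An outward field has a zero in $X$ by the Poincar\'e--Miranda theorem. By Gronwall's inequality, the flow $\varphi_t$ of $\dot x=-v(x)$ maps both ${\rm int}\,X$ and $X$ into themselves for $t\ge0$.

We use four further results.

\begin{lemma}\label{grunbaum} {\rm (\cite{Gr})}
A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.
\end{lemma}

\begin{lemma}\label{vaidya} {\rm (\cite{Va})}
Let $r\in\,]0,1[$. There is a deterministic method that proposes points $\theta_k\in[-2,2]^D$, receives a vector $a_k\neq0$ after each of them, and runs in time polynomial in $D$ and $\log(1/r)$, with the following property. After $O(D\log(2D/r))$ proposals, the set $\{\theta\in[-2,2]^D:\langle a_k,\theta-\theta_k\rangle\ge0\ \forall\,k\}$ contains no ball of radius $r$.
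\end{lemma}

\begin{lemma}\label{nor} {\rm (\cite{NOR}; see also \cite[Theorem 4.1]{EVI})}
Let $u:X\to\R^n$ satisfy $\|u\|\le M$, and let $0<\eta<M$. With a number of evaluations of $u$ and of operations polynomial in $n$ and $\log(M/\eta)$, one can find points $x_t\in X$ and weights $\lambda_t\ge0$ with $\sum_t\lambda_t=1$ such that $\sum_t\lambda_t\langle u(x_t),x_t-y\rangle\le\eta$ for all $y\in X$.
\end{lemma}

\begin{lemma}\label{cw} {\rm (\cite{CW})}
There is an absolute constant $C$ with the following property. If $Z$ is uniform on a convex body of any dimension and $q\ne0$ is a polynomial of degree at most $d\ge1$, then $\mathbb P\big(|q(Z)|\le t\,\mathbb E|q(Z)|\big)\le Cd\,t^{1/d}$ for all $t>0$.
\end{lemma}

\section{A Hierarchy of Generalized Convex Functions}\label{sec:03}

\subsection{Motivation}

Recall from \cite{KL} that $h$ is strongly star quasiconvex with modulus $\gamma>0$ and minimizer $\ox$ if
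\[
 h(\lambda\ox+(1-\lambda)x)\le h(x)-\lambda(1-\lambda)\frac\gamma2\|x-\ox\|^2,\quad\forall~x\in{\rm dom}\,h,~\forall~\lambda\in[0,1].
\]
The flow of $v(x)=x-\ox$ is $\varphi_t(x)=\ox+e^{-t}(x-\ox)$. Apply the inequality on consecutive short time intervals and let their length tend to zero. This gives
\[
 h(\varphi_t(x))+\int_0^t\frac\gamma2\|\varphi_s(x)-\ox\|^2\,ds\le h(x),
\]
a relation that makes sense for any flow.

\begin{definition}\label{def}
Let $v$ be an outward field with flow $\varphi_t$, and let $\omega:X\to[0,+\infty]$ be lsc. Then $h$ is flow quasiconvex along $v$ with decay $\omega$ if
\begin{equation}\label{flow}
 h(\varphi_t(x))+\int_0^t\omega(\varphi_s(x))\,ds\le h(x),\quad\forall~x\in{\rm dom}\,h,~\forall~t\ge0.
\end{equation}
\end{definition}

For $\omega=0$, this says that every sublevel set of $h$ is invariant under the flow.

Let $\mathcal P_0:=\{x\mapsto x-c:\,c\in X\}$. For $d\ge1$, let $\mathcal P_d$ be the set of outward polynomial fields of degree at most $d$ with all coefficients in $[-1,1]$. The bound on the coefficients only fixes the unit of time. Each $\mathcal P_d$ is a compact convex set of dimension
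\[
 D:=n\binom{n+d}{d},
\]
and its members satisfy $\|v\|\le2D$ on $X$.

\begin{definition}
For $\gamma>0$, $\mathcal F_d(\gamma)$ is the class of $1$-Lipschitz functions that are flow quasiconvex along some $v\in\mathcal P_d$ with decay $\gamma(h-h^*)^2$.
\end{definition}

A $1$-Lipschitz function satisfies $h(x)-h^*\le\|x-\ox\|$. Hence $\mathcal F_0(\gamma)$ contains every $1$-Lipschitz strongly star quasiconvex function with modulus $2\gamma$.

\subsection{Characterizations and Examples}

\begin{proposition}\label{char} {\bf (First-order characterization)}
Let $v$ and $\omega$ be as in Definition \ref{def}.
\begin{itemize}
\item[$(a)$] If $h$ is Lipschitz and satisfies \eqref{flow}, then $\langle g,v(x)\rangle\ge\omega(x)$ for all $x\in X$ and $g\in\partial h(x)$.
\item[$(b)$] If $h$ is Lipschitz, $\omega$ is finite and continuous, and $\langle\nabla h,v\rangle\ge\omega$ almost everywhere, then \eqref{flow} holds.
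\item[$(c)$] If \eqref{flow} holds, $v$ is monotone, $x\in X$ and $\hat x\in{\rm Prox}_{\beta h}(x)$, then $\frac1\beta\langle x-\hat x,v(x)\rangle\ge\omega(\hat x)$.
\end{itemize}
\end{proposition}

\begin{proof}
$(a)$: At an interior point of differentiability, divide \eqref{flow} by $t$ and let $t\downarrow0$. Since $\omega$ is lsc, we get $\langle\nabla h(x),v(x)\rangle\ge\omega(x)$, and this inequality passes to limits and convex combinations.

$(b)$: The inequality in $(a)$ holds on ${\rm int}\,X$, because null sets do not affect $\partial h$. Let $x\in{\rm int}\,X$. By the chain rule \cite[Theorem 2.3.10]{Cl}, the Lipschitz function $t\mapsto h(\varphi_t(x))$ has derivative at most $-\omega(\varphi_t(x))$ almost everywhere. Integrate, and extend to $x\in X$ by continuity.

$(c)$: By \eqref{flow} and the minimality of $\hat x$,
\[
 \int_0^t\omega(\varphi_s(\hat x))\,ds\le h(\hat x)-h(\varphi_t(\hat x))\le\frac{\|\varphi_t(\hat x)-x\|^2-\|\hat x-x\|^2}{2\beta}.
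\]
Dividing by $t$ and letting $t\downarrow0$ gives $\beta\,\omega(\hat x)\le\langle x-\hat x,v(\hat x)\rangle\le\langle x-\hat x,v(x)\rangle$.
\end{proof}

\begin{example}\label{ex} {\bf (Curved valleys)}
\begin{itemize}
\item[$(i)$] Rosenbrock's function $h(x)=(1-x_1)^2+100(x_2-x_1^2)^2$ is not star quasiconvex, since $h(-1,1)<h(0,1)$. The affine field $v(x)=(\frac12(x_1-1),\,x_2-x_1)$ lies in $\mathcal P_1$ and satisfies $\langle\nabla h,v\rangle\ge h$.

\item[$(ii)$] The field $v(x)=(x_1-x_2,\,x_1+x_2)\in\mathcal P_1$ is monotone. The closure $K$ of a nonconstant trajectory is a logarithmic spiral and contains no segment. The function equal to $\|x\|^2$ on $K$ and to $+\infty$ elsewhere is flow quasiconvex along $v$ with decay $2\|x\|^2$.

\item[$(iii)$] Let $r_1=x_1-1$ and $r_{i+1}=x_{i+1}-2x_i^2+1$. Nesterov's Chebyshev--Rosenbrock function is $h=\sum_i\rho_i^2$, where $\rho_1=|r_1|/2$, $\rho_i=\sqrt b\,|r_i|$ for $i\ge2$, and $b\ge1$ is a constant. For suitable $b$, piecewise linear descent paths from $(-1,1,\dots,1)$ need exponentially many segments to approach the minimum \cite{Ja}. Put $v_i=\lambda_ir_i$ with $\lambda_i=\frac12(128b)^{i-n}$, and $\rho_{n+1}=0$. Then $v\in\mathcal P_2$, and on $X$
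\[
 \langle\nabla h,v\rangle\ge\sum_i\lambda_i(2\rho_i^2-16\sqrt b\,\rho_i\rho_{i+1})\ge\sum_i\lambda_i(\rho_i^2-64b\rho_{i+1}^2)\ge(128b)^{-n}h.
\]
\end{itemize}
\end{example}

The next result shows that spurious stationary points are the only obstruction to membership in the hierarchy.

\begin{proposition}\label{complete} {\bf (Completeness of the hierarchy)}
Let $h$ be $1$-Lipschitz. Every stationary point of $h$ is a global minimizer if and only if, for every $\eps>0$, the function $h_\eps:=\max\{h,h^*+\eps\}$ belongs to $\mathcal F_d(\gamma)$ for some $d$ and some $\gamma>0$.
\end{proposition}

\begin{proof}
$(\Leftarrow)$: Let $h(x)>h^*+\eps$, and let $v$ be the field of $h_\eps$. Then $\langle g,v(x)\rangle>0$ for $g\in\partial h(x)$ by Proposition \ref{char}$(a)$, and $\langle\nu,v(x)\rangle\ge0$ for $\nu\in N_X(x)$. So $x$ is not stationary.

$(\Rightarrow)$: Let $S:=\{x\in X:h(x)\ge h^*+\eps\}$. For $x\in S$, separate $0$ from the closed convex set $\partial h(x)+N_X(x)$. This gives a vector $u_x$ with $\langle g,u_x\rangle\ge2$ on $\partial h(x)$ and $\langle\nu,u_x\rangle\ge0$ on $N_X(x)$. For $y$ near $x$ we have $N_X(y)\subseteq N_X(x)$ and $\langle g,u_x\rangle\ge1$ on $\partial h(y)$. Glue finitely many $u_x$, together with the zero vector on $X\setminus S$, by a partition of unity. We obtain a continuous outward map $u$ with $\langle g,u(x)\rangle\ge1$ for $x\in S$ and $g\in\partial h(x)$.

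Let $\alpha=1/(4\sqrt n)$, and choose a polynomial map $w$ with $\|w(x)-u(x)-\alpha x\|\le\alpha$ on $X$. Then $w$ is outward and $\langle g,w(x)\rangle\ge\frac12$ on $S$. Some multiple $cw$ with $c>0$ lies in some $\mathcal P_d$. Finally, $h_\eps-\min h_\eps\le2\sqrt n$, and $\nabla h_\eps=0$ almost everywhere on $\{h\le h^*+\eps\}$. Proposition \ref{char}$(b)$ gives $h_\eps\in\mathcal F_d(c/(8n))$.
\end{proof}

\section{Linear Convergence along Unknown Flows}\label{sec:04}

In this section $h$ is flow quasiconvex with decay $\omega$ along a field $\ov$ that the method does not know. At $x\in X$ the method receives a pair $(\hat x,g)$ and the value $h(\hat x)$ from one of two oracles:
\begin{itemize}
\item[(S)] $h$ is $G$-Lipschitz, $\hat x=x$ and $g\in\partial h(x)$;
\item[(Pr)] $\ov$ is monotone, $\hat x\in{\rm Prox}_{\beta h}(x)$ and $g=(x-\hat x)/\beta$. Here we put $G:=2\sqrt n/\beta$.
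\end{itemize}
In both cases, Proposition \ref{char} gives
\begin{equation}\label{cut}
 \|g\|\le G,\qquad\langle g,\ov(x)\rangle\ge\omega(\hat x).
\end{equation}

\subsection{Convex Families of Fields}

When the sublevel sets are curved, the halfspace defined by $g$ may exclude every minimizer. However, \eqref{cut} is a linear inequality in the unknown $\ov$.

\begin{algorithm}[H]
\caption{Center of Gravity Method in the Space of Fields}\label{alg}
\begin{description}
\item[Step 0.] Take a finite-dimensional compact convex set $\mathcal V_0$ of outward fields, and $k=0$.
\item[Step 1.] Let $v^k$ be the centroid of $\mathcal V_k$, and let $x^k\in X$ be a zero of $v^k$.
\item[Step 2.] Call the oracle at $x^k$ to obtain $(\hat x^k,g^k)$. Put
\[
 \mathcal V_{k+1}:=\{v\in\mathcal V_k:\langle g^k,v(x^k)\rangle\ge0\},
\]
increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}

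\begin{theorem}\label{upper} {\bf (Linear convergence)}
Suppose that $\ov\in\mathcal V_0$, that $\mathcal V_0$ has dimension $D\ge1$, and that $\|v\|\le M$ on $X$ for all $v\in\mathcal V_0$. Then Algorithm \ref{alg} satisfies
\[
 \min_{k<T}\omega(\hat x^k)\le2GM\,(1-1/e)^{T/D},\quad\forall~T\ge1.
\]
\end{theorem}

\begin{proof}
Let $\mu$ be the left-hand side, and assume $\mu>0$. The linear functional $\ell_k(v):=\langle g^k,v(x^k)\rangle$ vanishes at $v^k$, and $\ell_k(\ov)\ge\mu$ by \eqref{cut}. So $\ell_k$ is not constant on $\mathcal V_0$, and Lemma \ref{grunbaum} gives ${\rm vol}\,\mathcal V_T\le(1-1/e)^T\,{\rm vol}\,\mathcal V_0$.

Let $s:=\mu/(2GM)\le\frac12$. Since $|\ell_k|\le GM$ on $\mathcal V_0$, every $\ell_k$ is nonnegative on $\ov+s(\mathcal V_0-\ov)$. This set is therefore contained in $\mathcal V_T$, and $s^D\le(1-1/e)^T$.
\end{proof}

\begin{corollary}\label{rate} {\bf (Convergence rate)}
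Run Algorithm \ref{alg} with $\mathcal V_0=\mathcal P_d$.
\begin{itemize}
\item[$(a)$] If $h\in\mathcal F_d(\gamma)$ and oracle {\rm (S)} is used, then
\[
 \min_{k<T}h(x^k)-h^*\le2\sqrt{D/\gamma}\;e^{-2T/(9D)}.
\]
\item[$(b)$] Let $h$ be merely lsc, let $\ov\in\mathcal P_d$ be monotone, and let $\omega=\frac\gamma2\|\cdot-\ox\|^2$ for a minimizer $\ox$. If oracle {\rm (Pr)} is used, then
\[
 \min_{k<T}h(\hat x^k)-h^*\le\sqrt{8G^3D/\gamma}\;e^{-2T/(9D)}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem \ref{upper} with $M=2D$, and use $1-1/e\le e^{-4/9}$. For $(b)$, note also that $h(\hat x)-h^*\le\frac1{2\beta}(\|x-\ox\|^2-\|x-\hat x\|^2)\le G\|\hat x-\ox\|$.
\end{proof}

\begin{remark}
Part $(a)$ gives the upper bound in \eqref{main}. In part $(b)$ the rate does not depend on $\beta$ or $\gamma$, unlike the rate $1/(1+\beta\gamma)$ of the PPA in \cite{KL}, and the domain need not be star-shaped. On the function of Example \ref{ex}$(iii)$, Algorithm \ref{alg} with $\mathcal V_0=\mathcal P_2$ needs $O(n^4+n^3\log(1/\eps))$ gradients.
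\end{remark}

\subsection{Arbitrary Families of Fields}

Fields that come from changes of variables depend nonlinearly on their parameters, so Theorem \ref{upper} does not apply to them. We replace the centroid by a point obtained from the theorems of Helly and Kakutani. Related centerpoint arguments were used for known Riemannian manifolds in \cite{Ru} and for contractions in \cite{CLY,HLSW}.

For a set $\mathcal V$ of fields, let $\mathcal N(r)$ be the least size of a subset of $\mathcal V$ that comes within distance $r$ of every member of $\mathcal V$ in the uniform norm.

\begin{theorem}\label{entropy} {\bf (Entropy bound)}
Let $\mathcal V$ be any set of outward fields with $\mathcal N(r)<\infty$. There is a deterministic method that makes at most $(n+1)\ln\mathcal N(r)+1$ oracle calls and, whenever $\ov\in\mathcal V$, satisfies $\min_k\omega(\hat x^k)\le Gr$.
\end{theorem}

\begin{proof}
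Let $W$ be a finite nonempty set of outward fields. Call $S\subseteq W$ large if $|S|>\frac n{n+1}|W|$, and put
\[
 C(x):=\bigcap_{S\text{ large}}{\rm conv}\{v(x):v\in S\}.
\]
Any $n+1$ large sets have a common element, so $C(x)\ne\emptyset$ by Helly's theorem. The map $C$ has closed graph and convex values in a fixed ball $B$. Apply Kakutani's theorem on $X\times B$ to
\[
 (x,c)\mapsto\big({\rm argmin}_{y\in X}\langle c,y\rangle\big)\times C(x).
\]
At a fixed point $(x,c)$, the relation $c_i\ne0$ would force $x_i=-\sgn c_i$. This is impossible, because $c$ is a convex combination of values of outward fields at $x$. Hence $0\in C(x)$.

Let $W_0$ be a subset that realizes $\mathcal N(r)$. While $W_k\neq\emptyset$, call the oracle at a point $x^k$ obtained in this way from $W_k$, and put $W_{k+1}:=\{v\in W_k:\langle g^k,v(x^k)\rangle>0\}$. The convex hull of $\{v(x^k):v\in W_{k+1}\}$ omits $0$. So $W_{k+1}$ is not large, and $|W_{k+1}|\le e^{-1/(n+1)}|W_k|$. All fields are therefore discarded within the stated number of calls. When a field at distance at most $r$ from $\ov$ is discarded, \eqref{cut} gives $\omega(\hat x^k)\le Gr$.
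\end{proof}

\begin{corollary}\label{hidden} {\bf (Unknown coordinates)}
Let $L,G\ge1$ and $\gamma,\eps\in\,]0,1]$. Let $\Phi_a$, $a\in A\subseteq[-1,1]^q$, be a known family of $C^2$ diffeomorphisms of a neighborhood of $X$ onto their images, with Jacobians $J_a$. Suppose that for $x\in X$ we have $\|J_a(x)\|,\|J_a(x)^{-1}\|\le L$, and that $\Phi_a(x)$ and $J_a(x)$ are $L$-Lipschitz in $a$.

Let $h=f\circ\Phi_a$ be $G$-Lipschitz with minimizer $\ox$, where $f$ and $a$ are unknown. Suppose that $\Phi_a(X)$ is star-shaped at $\Phi_a(\ox)$, and that on this set $f$ is either star-convex with respect to $\Phi_a(\ox)$ (then put $\gamma=1$) or strongly star quasiconvex with modulus $\gamma$. Then an $\eps$-minimizer can be found with
\[
 O\Big(n(n+q)\log\frac{2(n+q)LG}{\gamma\eps}\Big)
\]
subgradient queries.
\end{corollary}

\begin{proof}
For $(a,c)\in A\times X$ put $v_{a,c}(x):=J_a(x)^{-1}(\Phi_a(x)-\Phi_a(c))$, and let $\mathcal V$ consist of those $v_{a,c}$ that are outward. The map $(a,c)\mapsto v_{a,c}$ is $O(L^4\sqrt n)$-Lipschitz. Hence $\ln\mathcal N(r)=O((n+q)\log(2(n+q)L/r))$ for $r\le1$.

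The trajectories of $\ov:=v_{a,\ox}$ are the preimages of the segments that end at $\Phi_a(\ox)$. They stay in $X$, so $\ov\in\mathcal V$. Bounding their lengths gives $\|x-\ox\|\le L\|\Phi_a(x)-\Phi_a(\ox)\|$. Along $\ov$, the function $h$ has decay $h-h^*$ in the first case. In the second case it has decay $\frac\gamma2\|\Phi_a-\Phi_a(\ox)\|^2\ge\frac{\gamma}{2L^2G^2}(h-h^*)^2$. Apply Theorem \ref{entropy} with $r=\gamma\eps^2/(2L^2G^3)$ and return the best query.
\end{proof}

\subsection{Polynomial-Time Methods}

The preceding results count oracle calls only, and finding a zero of a polynomial field is hard in general. We avoid this step in two ways. The case $d=1$ below uses the argument of \cite{DFFPS}, and the bisection in part $(b)$ adapts the one used on segments in \cite{DDLPY}.

\begin{theorem}\label{time} {\bf (Polynomial time)}
Let $d\ge1$ and $\ov\in\mathcal P_d$.
\begin{itemize}
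\item[$(a)$] Suppose that $d=1$ or that $\ov$ is monotone, and let $0<\mu\le G$. There is a deterministic method that achieves $\min_k\omega(\hat x^k)<\mu$ with $O(D\log(DG/\mu))$ oracle calls, in time polynomial in $D$ and $\log(G/\mu)$.
\item[$(b)$] Suppose that $h$ is $G$-Lipschitz and $L$-weakly convex with $G,L\ge1$, and that $\omega=\gamma(h-h^*)$. For $\eps\in\,]0,1[$, there is a deterministic method that finds an $\eps$-minimizer from subgradient queries in time polynomial in $D$, $1/\gamma$ and $\log(GL/\eps)$.
\end{itemize}
\end{theorem}

\begin{proof}
Identify polynomial fields with their coefficient vectors, and put
\[
 \Lambda:=2dD,\qquad\alpha:=\frac{\mu}{4G\sqrt n},\qquad\xi:=\frac{\alpha}{4\Lambda}.
\]
On $X$, the fields in $[-2,2]^D$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz. Let $\mathcal B\subseteq[-2,2]^D$ be the ball of radius $\alpha/\Lambda$ around the field $\ov(x)+\alpha x$. Each $v\in\mathcal B$ differs from that field by a map that is bounded by $\alpha/2$ and is $\frac\alpha2$-Lipschitz. Hence $x_iv_i(x)\ge\alpha/2$ when $|x_i|=1$, and $\|v-\ov\|\le\mu/(2G)$ on $X$. If $\ov$ is monotone, then also $\langle v(x)-v(y),x-y\rangle\ge\frac\alpha2\|x-y\|^2$.

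We say that a field $u$ is {\it refuted} when we have found a linear functional $\ell$ with $\ell(u)<\ell(v)$ for all $v\in\mathcal B$. Each of the following refutes $u$:
\begin{itemize}
\item[(R1)] a point $x\in X$, an index $i$ and a sign $\sigma$ with $1-\sigma x_i\le\xi$ and $\sigma u_i(x)<\alpha/4$. Indeed, $\sigma v_i(x)\ge\alpha/2-\Lambda\xi=\alpha/4$ on $\mathcal B$.
\item[(R2)] an oracle answer at $x$ with $\omega(\hat x)\ge\mu$ and $\langle g,u(x)\rangle<\mu/2$. Indeed, $\langle g,v(x)\rangle\ge\mu/2$ on $\mathcal B$ by \eqref{cut}.
\end{itemize}
Let the method of Lemma \ref{vaidya} propose $N=O(D\log(DG/\mu))$ fields $u$. They cannot all be refuted. We show below how to refute any proposal if all oracle answers satisfy $\omega(\hat x)\ge\mu$. The algorithm acts as if this were so, and stops after $N$ proposals or when it meets a zero functional. By then some answer has had $\omega(\hat x)<\mu$.

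$(a)$, {\it with $d=1$}: Linear programming gives either a zero of $u$ in $X$, where (R2) applies, or a vector $\nu$ with $\langle\nu,u\rangle<0$ on $X$. In the second case take a vertex $x$ with $\nu_i=|\nu_i|x_i$ for all $i$. Then $x_iu_i(x)<0$ for some $i$, and (R1) applies.

$(a)$, {\it with $\ov$ monotone}: Apply Lemma \ref{nor} to $u$, with $\eta$ chosen so that $\eta+3\Lambda\sqrt{2n\eta/\alpha}=\xi^2$. Let $\tilde x:=\sum_t\lambda_tx_t$ and $V:=\sum_t\lambda_t\|x_t-\tilde x\|^2$. The functional
\[
 \ell(v):=\sum_t\lambda_t\langle v(x_t),x_t-\tilde x\rangle=\sum_t\lambda_t\langle v(x_t)-v(\tilde x),x_t-\tilde x\rangle
\]
satisfies $\ell(u)\le\eta$, and $\ell\ge\alpha V/2$ on $\mathcal B$. It refutes $u$ if $V>2\eta/\alpha$.

Suppose that $V\le2\eta/\alpha$. The map $x\mapsto\langle u(x),x-y\rangle$ is $3\Lambda\sqrt n$-Lipschitz, so $\langle u(\tilde x),\tilde x-y\rangle\le\xi^2$ for all $y\in X$. If $|u_i(\tilde x)|>\xi$ for some $i$, let $y$ be $\tilde x$ with its $i$th coordinate replaced by $\sigma:=-\sgn u_i(\tilde x)$. Then $1-\sigma\tilde x_i\le\xi$, and (R1) applies. Otherwise $G\|u(\tilde x)\|<\mu/2$, and (R2) applies at $\tilde x$.

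$(b)$: We may assume $\gamma\le1/\sqrt n$. Given $x\in X$ and a bound $\Delta\le2G\sqrt n$ with $h(x)-h^*\le\Delta$, it suffices to find a point with gap at most $\Delta/2$. Put $\mu:=\gamma\Delta/2$ and $S:=1/(12dD)$.

A proposal $u$ satisfies $\|u\|_\infty\le6D$ on the complex polydisc of radius $1/d$ around $x$. So the solution of $\dot y=-u(y)$, $y(0)=x$, is holomorphic for $|s|<2S$ and stays in that polydisc. From now on let $y(s)$ denote its Taylor polynomial of a suitable degree $O(\log(D/\xi))$, which is computable in polynomial time. By Cauchy's estimates there is $\eta>0$, with $1/\eta$ polynomial in $D$ and $1/\xi$, such that
\begin{equation}\label{taylor}
 \Big\|\frac{y(a)-y(b)}{b-a}-u(y(s))\Big\|\le\xi\quad\text{if }0\le a<b\le S,\ b-a\le\eta,\ s\in\{a,b\}.
\end{equation}
Decrease $\eta$ so that $(\Lambda+1)\eta\le\xi$ and $L(\Lambda+1)^2\eta\le\mu/4$.

Call $s$ good if $y(s)\in X$ and $h(y(s))\le h(x)-\mu s/4$. If $S$ is good, replace $x$ by $y(S)$ and repeat. This happens at most $8/(\gamma S)$ times in total, since $h\ge h^*$. Otherwise, since $0$ is good, bisection finds a good $a$ and a bad $b$ with $0<b-a\le\eta$. By \eqref{taylor}, $\|y(a)-y(b)\|\le(\Lambda+1)(b-a)\le\xi$.

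If $y(b)\notin X$, then $\sigma y_i(a)\le1<\sigma y_i(b)$ for some $i$ and $\sigma$. Thus $\sigma u_i(y(a))<\xi$ by \eqref{taylor}, and (R1) applies at $y(a)$. If $y(b)\in X$, then $h(y(a))-h(y(b))<\mu(b-a)/4$. For $g\in\partial h(y(b))$, weak convexity and \eqref{taylor} give
\[
 \langle g,u(y(b))\rangle<\frac\mu4+\frac L2(\Lambda+1)^2\eta+G\xi<\frac\mu2 ,
\]
and (R2) applies. Therefore some queried point has $\omega<\mu$, that is, gap less than $\Delta/2$. We keep the best queried point.
\end{proof}

\section{Optimality of the Linear Rate}\label{sec:05}

Algorithm \ref{alg} searches among $D$ coefficients in order to find $n$ coordinates. It also ignores function values, and takes a single inequality from each subgradient. Nevertheless, it cannot be essentially improved.

\begin{theorem}\label{lower} {\bf (Lower complexity bound)}
There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $d\ge1$, $\gamma>0$ and $0<\eps\le\eps_0(n,d,\gamma)$. Suppose that a randomized method makes at most $T$ calls to a local oracle and, for every $h\in\mathcal F_d(\gamma)$, returns an $\eps$-minimizer with probability at least $2/3$. Then
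\[
 T\ge\frac{c}{d}\,D\ln\frac1\eps .
\]
This remains true if the field of $h$ is known to be monotone.
\end{theorem}

We split the variables as $x=(z,y)$ and hide a convex function of $z$ at the bottom of thin valleys $y_i\approx P_i(z)$, where the $P_i$ are random polynomials. To locate the minimizer, a method must enter each valley at enough points to determine $P_i$. The walls of the valleys are built so that one query reveals $O(1)$ bits about $P_i$ on average. Nested convex functions go back to \cite{NY}, and information-theoretic counting of queries is used in \cite{BGP}. A valley along an unknown linear map is used in \cite{RH} for noisy convex bandits.

\subsection{The Hard Functions}

Let $p:=\max\{1,\lfloor n/(2d)\rfloor\}$ and $m:=n-p$, so that $z\in[-1,1]^m$ and $y\in[-1,1]^p$. Let $k:=\binom{m+d}{d}$ and $N:=pk$. Then
\begin{equation}\label{N}
 N\ge D/(8d).
\end{equation}
Indeed, if $n\ge2d$, then $p\ge n/(4d)$ and $k/\binom{n+d}d=\prod_{j=1}^d(1-\frac p{n+j})\ge\frac12$. If $n<2d$, then $N=D/(n+d)$.

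Put
\[
 \lambda:=\eps^{1/9},\qquad\rho:=\lambda^3,\qquad\tau:=\lambda^6,\qquad\delta:=\lambda^7,\qquad\theta:=\ln^{-2}(1/\lambda).
\]
In the rest of the section, $\lambda$ is small, and $O(\cdot)$ and $o(\cdot)$ refer to $\lambda\to0$ with $n,d,\gamma$ fixed. Every fixed power of $\theta$ is $\lambda^{o(1)}$.

\medskip

{\it The convex part.} For $1\le j\le N+1$ let $r_j:=\theta^{j-1}/2$. Let $c_1:=0$ and $c_{j+1}:=c_j+\frac{r_j}4U_j$, where the $U_j$ are independent and uniform in the unit ball of $\R^m$. Put $B_j:=B(c_j,r_j)$ and $2B_j:=B(c_j,2r_j)$. Then $2B_{j+1}\subseteq B(c_j,r_j/2)$. Define $a_j:=4^{-j}/\sqrt m$, $b_1:=0$, $b_{j+1}:=b_j+a_jr_j/2$ and
\[
 \psi_j(z):=b_j+a_j\|z-c_j\|,\qquad f_j:=\max_{l\le j}\psi_l,\qquad f:=f_{N+1},\qquad\oz:=c_{N+1}.
\]
The function $f$ is convex, and $0\le f\le1$ on $[-1,1]^m$. If $t:=\|z-c_j\|>r_j$, then $\psi_{j+1}(z)\le b_j+a_j(\frac t2+\frac{5t}{16})\le\psi_j(z)$. Also $\psi_j(\oz)\le b_{j+1}\le b_{N+1}$ for $j\le N$. Consequently,
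\begin{equation}\label{f}
 f=f_j\ \text{ outside }B_j,\qquad f(z)\ge f(\oz)+a_{N+1}\|z-\oz\|.
\end{equation}

{\it The polynomials and their roundings.} Let $P_1,\dots,P_p$ be polynomials in $z$ of degree at most $d$. Their coefficients are uniform in $[-\lambda^4,\lambda^4]$, and independent of each other and of the $U_j$.

For $s=0,\dots,m$, consider the grid of half-open cubes with walls $\{z_l\in\rho(\mathbb Z+\frac s{m+1})\}$, $1\le l\le m$. Let $\mathcal W_s$ be the union of its walls, let $e_s(z)$ be the center of the cube that contains $z$, and put
\[
 \pi_s(z):=\max\Big\{0,\,1-\frac{2(m+1)}\rho\dist(z,\mathcal W_s)\Big\}.
\]
Each of the $m$ coordinates of $z$ can make $\pi_s(z)$ positive for at most one $s$. So $\pi_s(z)=0$ for some $s$. Define
\[
 I_{i,s}(z):=\Big\lfloor\frac{P_i(e_s(z))}\tau+2^{-s}\Big\rfloor,\qquad Q_i(z):=\tau\max_{0\le s\le m}\big(I_{i,s}(z)-5\pi_s(z)\big).
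\]
We have
\begin{equation}\label{osc}
 |P_i(e_s(z))-P_i(z)|=O(\lambda^4\rho)=o(\tau).
\end{equation}
Hence $|\tau I_{i,s}-P_i|\le2\tau$ and $|Q_i-P_i|\le2\tau$. A term with $\pi_s(z)>4/5$ never attains the maximum. Thus, near any point $z$, the function $Q_i$ is the maximum of the functions $\tau(I_{i,s}(z)-5\pi_s(\cdot))$ over those $s$ with $z\notin\mathcal W_s$. It follows that $Q_i$ is Lipschitz with constant $10(m+1)\tau/\rho\le1$, and that its germ at $z$ is determined by the integers $I_{i,s}(z)$.

\medskip

{\it The valleys.} With $\sigma_i:=\sgn(y_i-Q_i(z))$, let
\[
 H_i(z,y):=\min\Big\{3+\sigma_iy_i,\ \frac4\tau\big(|y_i-Q_i(z)|-3\tau\big)\Big\}\le4 .
\]
The second entry is the smaller one near the points where $\sigma_i$ jumps, so $H_i$ is $\frac8\tau$-Lipschitz. From $|Q_i-P_i|\le2\tau$ we obtain
\begin{align}
 H_i\ge0\ &\Longrightarrow\ \sigma_i\,(y_i-P_i(z))\ge\tau,\label{H1}\\
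 |y_i-P_i(z)|>6\tau\ &\Longrightarrow\ H_i=3+\sgn(y_i-P_i(z))\,y_i\ge2.\label{H2}
\end{align}
We switch on the $i$th valley only near the ball with index $j_i:=(i-1)k+1$, by setting
\[
 E_i(z,y):=H_i(z,y)-5\dist(z,B_{j_i})/r_{j_i}.
\]
Then $E_i=H_i$ for $z\in B_{j_i}$, and $E_i<0$ for $z\notin2B_{j_i}$. Finally, put
\[
 h_0:=\max\{f,E_1,\dots,E_p\},\qquad h:=\lambda^8h_0,\qquad v(z,y):=\big(\delta(z-\oz),\,y-P(z)\big).
\]

\begin{lemma}\label{member}
The field $v$ is monotone and lies in $\mathcal P_d$, and $h\in\mathcal F_d(\gamma)$ with field $v$. Every $\eps$-minimizer $(z,y)$ of $h$ has $z\in B_{N+1}$.
\end{lemma}

\begin{proof}
Since $|P_i|\le1$ and $\|\oz\|\le1$, we have $v\in\mathcal P_d$. For two points with differences $\Delta z$ and $\Delta y$,
\[
 \langle\Delta v,\Delta x\rangle\ge\delta\|\Delta z\|^2+\|\Delta y\|^2-O(\lambda^4)\|\Delta z\|\|\Delta y\|\ge0,
\]
because $\lambda^8=o(\delta)$. So $v$ is monotone.

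By \eqref{H1}, all $E_i$ are negative at $(\oz,P(\oz))$. Hence $h_0^*=f(\oz)$ and $0\le h_0-h_0^*\le4$. An $\eps$-minimizer satisfies $f(z)-f(\oz)\le\lambda<a_{N+1}r_{N+1}$, so $z\in B_{N+1}$ by \eqref{f}. The function $h_0$ is $O(1/\tau)$-Lipschitz, so $h$ is $1$-Lipschitz.

Almost everywhere, $\nabla h_0$ is the gradient of a function that attains the maximum. If that function is $f$, convexity gives $\langle\nabla h_0,v\rangle\ge\delta(h_0-h_0^*)$. If it is $E_i$, then $H_i\ge0$. Almost everywhere in this case, $\nabla H_i=A\,(\zeta,\sigma_i\mathbf e_i)$, where $A\in\{1,4/\tau\}$, $\|\zeta\|\le1$ and $\mathbf e_i$ is the $i$th unit vector of $\R^p$. By \eqref{H1},
\[
 \langle\nabla E_i,v\rangle\ge A(\tau-2\sqrt m\,\delta)-10\sqrt m\,\delta/r_N\ge\tau/2\ge\delta(h_0-h_0^*).
\]
Since $h-h^*\le4\lambda^8\le\delta/\gamma$, we conclude that $\langle\nabla h,v\rangle\ge\delta(h-h^*)\ge\gamma(h-h^*)^2$ almost everywhere. Proposition \ref{char}$(b)$ completes the proof.
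\end{proof}

\subsection{The Information in One Query}

The {\it record} of $P_i$ at a point $(z,y)$ states which of the three cases
\[
 P_i(z)<y_i-6\tau,\qquad P_i(z)>y_i+6\tau,\qquad|P_i(z)-y_i|\le6\tau
\]
occurs. In the third case we call the point {\it close}, and the record also lists $I_{i,0}(z),\dots,I_{i,m}(z)$. By \eqref{H2} and the description of $Q_i$, the record determines the germ of $H_i$ at $(z,y)$. The coefficient vectors that produce a given record form a convex set.

A record can take many values. The geometric spacing of the shifts $2^{-s}$ keeps its entropy bounded.

\begin{lemma}\label{info} {\bf (Bounded entropy)}
There is an absolute constant $C_0\ge1$ with the following property. If the coefficient vector of $P_i$ is uniform on a convex subset of $[-\lambda^4,\lambda^4]^k$ with positive volume, then its record at any fixed point has Shannon entropy at most $C_0$.
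\end{lemma}

\begin{proof}
The variable $Y:=P_i(z)/\tau$ is a nonzero linear function of the coefficients. For an integer $\nu$, put $Z_\nu:=\lfloor\log_2|Y-\nu|\rfloor$ and $S_\nu:=\mathbb E|Y-\nu|$. Markov's inequality and Lemma \ref{cw} with degree one give
\[
 \mathbb P\big(Z_\nu=\lfloor\log_2S_\nu\rfloor+l\big)\le C_12^{-|l|},\quad\forall~l\in\mathbb Z,
\]
with $C_1$ absolute. So the entropy of $Z_\nu$ is at most an absolute constant $C_2$.

By \eqref{osc}, $I_{i,s}(z)=\lfloor Y+t_s\rfloor$ for numbers $t_s\in[\frac342^{-s},\frac542^{-s}]$. At a close point, each $I_{i,s}(z)$ is one of the at most $17$ integers $\nu$ with $|\nu-y_i/\tau|\le8$. The record is then determined by the truth values of the inequalities $\nu-Y\le t_s$, for these $\nu$ and all $s$.

Fix $\nu$. If $Y>\nu$, all of these inequalities hold. If $Y<\nu$, they hold for $-s\ge Z_\nu+2$ and fail for $-s\le Z_\nu-1$. So they are determined by $Z_\nu$, the sign of $Y-\nu$ and two further bits. The entropy of the record is therefore at most $\ln3+17(C_2+3\ln2)$.
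\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem \ref{lower}]
We give the method the whole germ of $h$ at each query, and count its output as its last query. By averaging, we may fix its random choices. It is then deterministic and succeeds with probability at least $2/3$ over the random function $h$. By \eqref{N}, we may assume that $T\le N\ln(1/\lambda)$.

\medskip

{\it Step 1: A simulated run.} We answer the queries by the following rule, extending the method arbitrarily to inconsistent answers. A counter $j$ starts at $1$. Let $(z,y)$ be a query made with counter $j\le N$, and let $i:=\lceil j/k\rceil$. We say that the query belongs to {\it stage} $i$.

Read the record of $P_i$ at $(z,y)$. If the point is close and $z\in B_j$, call it the $j$th {\it hit}, and put $w_j:=z$ and $j':=j+1$. Otherwise put $j':=j$. Answer with the germ of
\[
 \lambda^8\max\{f_{j'},E_1,\dots,E_i\},
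\]
and set the counter to $j'$. The run ends after $T$ queries or after the $N$th hit.

Call the query {\it lucky} if $z\in2B_{j+1}$. A query that is not lucky receives the true germ of $h$. Indeed, for $l>i$ we have $j_l\ge j+1$, so $E_l<0\le f$ near the query. If $z\notin B_{j'}$, then $f=f_{j'}$ near $z$ by \eqref{f}. In the remaining case $j'=j$, $z\in B_j\subseteq B_{j_i}$ and the point is not close. Then $E_i\ge2$ at the query by \eqref{H2}, so $E_i$ exceeds both $f$ and $f_j$ near it.

The event that the $t$th query is made with counter $j$, and the position of that query, depend only on $P$ and $U_1,\dots,U_{j-1}$. They are independent of $U_j$. So each query is lucky with probability at most $(8\theta)^m\le8\theta$, and some query is lucky with probability at most $8\theta T=o(1)$.

By Lemma \ref{member}, an $\eps$-minimizer queried with counter $j\le N$ is lucky. Hence all $N$ hits occur with probability at least $2/3-o(1)$.

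\medskip

{\it Step 2: The hits are in general position.} Let $\chi(z)\in\R^k$ be the vector of all monomials of degree at most $d$. If the $j$th hit occurs in stage $i$, let $\Delta_j$ be the distance from $\chi(w_j)$ to the span of $\{\chi(w_l):j_i\le l<j\}$. For $j=j_i$ we have $\Delta_j\ge1$.

For $j>j_i$, choose a polynomial $q$ of degree at most $d$, with unit coefficient vector, that vanishes at these points $w_l$. It exists because there are fewer than $k$ of them, and it satisfies $\Delta_j\ge|q(w_j)|$. It depends only on $P$ and $U_1,\dots,U_{j-2}$. Condition on these variables, so that $c_j$ is uniform in $B(c_{j-1},r_{j-1}/4)$.

Let $S:=\max_{B_{j-1}}|q|$. Rescale $B_{j-1}$ to the unit ball and use the equivalence of norms on polynomials of degree at most $d$. For some $\kappa=\kappa(n,d)>0$, this gives
\[
 S\ge\kappa\,r_{j-1}^d,\qquad\mathbb E|q(c_j)|\ge\kappa S,\qquad\|\nabla q\|\le\frac{S}{\kappa\,r_{j-1}}\ \text{ on }B_{j-1}.
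\]
By Lemma \ref{cw}, $|q(c_j)|\ge\sqrt\theta\,S$ with probability $1-o(1)$. Since $w_j\in B_j$, we then have
\[
 \Delta_j\ge(\sqrt\theta-\theta/\kappa)S\ge\theta\kappa\,r_N^d\ge6\lambda .
\]
Therefore the event $\mathcal G$, that all $N$ hits occur and all $\Delta_j\ge6\lambda$, has probability at least $1/2$.

\medskip

{\it Step 3: Counting information.} At any time, let $\mathcal C_i$ be the convex set of vectors in $[-\lambda^4,\lambda^4]^k$ that agree with the records of $P_i$ read so far. Let $V_i$ be its volume divided by $(2\lambda^4)^k$.

Each of the $k$ hits of stage $i$ confines $P_i(w_j)$ to an interval of length $12\tau$. The vectors $\chi(w_j)$ of that stage have determinant $\pm\prod_j\Delta_j$. Hence, at the end of the run,
\begin{equation}\label{small}
 V_i\le\Big(\frac{12\tau}{6\lambda\cdot2\lambda^4}\Big)^k=\lambda^k\quad\text{for all $i$, on the event }\mathcal G.
\end{equation}

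The event that the $t$th query belongs to stage $i$, and the position of that query, are determined by the centers $c_j$, by $P_1,\dots,P_{i-1}$ and by the records of $P_i$ read earlier. Conditionally on these data, $P_i$ is uniform on $\mathcal C_i$. Reading the next record multiplies $V_i$ by the conditional probability of that record, and leaves the other $V_l$ unchanged. So the expected increase of $\sum_l\ln(1/V_l)$ is the conditional entropy of the record. By Lemma \ref{info}, it is at most $C_0$. Summing over the queries and using \eqref{small} and \eqref{N},
\[
 C_0T\ge\mathbb E\sum_{i=1}^p\ln\frac1{V_i}\ge\frac12\,pk\ln\frac1\lambda\ge\frac{D}{144\,d}\ln\frac1\eps .
\]
The extra query added for the output is absorbed by the constant $c$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:06}

Linear convergence of first-order methods does not require straight rays. It is enough that the curves of descent belong to a known family whose metric entropy grows logarithmically. For polynomial flows of a fixed degree $d$, the optimal rate per query is $1-\Theta(n^{-d-1})$.

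Three questions remain open. First, the two bounds in \eqref{main} differ by a factor of order $d$, so they are sharp only for fixed degree. Second, we do not know whether the running time in Theorem \ref{time}$(b)$ can be made polynomial in $\log(1/\gamma)$. Third, Theorem \ref{entropy} and Corollary \ref{hidden} bound only the number of queries, and it would be useful to identify families of coordinate changes for which they can be implemented efficiently.

\end{document}
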